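# The Aggregated KSD Test Is Optimal over Unrestricted Sobolev Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the uniform separation rate of KSDAgg, the aggregated goodness-of-fit test based on the Kernel Stein Discrepancy (KSD). Schrab, Guedj and Gretton gave the squared $L^2$ rate $(\ln\ln N/N)^{4s/(4s+d)}$ over restricted Sobolev balls, which exclude low-frequency alternatives, and left the unrestricted case open. We prove that KSDAgg attains the smaller rate $(\sqrt{\ln\ln N}/N)^{4s/(4s+d)}$ over unrestricted Sobolev balls, simultaneously for all $s>0$. No adaptive test does better, even one that knows the normalised model density. The result needs no boundedness, moment or Fisher information condition on the data density. It covers compactly supported models, using Gaussian kernels weighted at the boundary, and models on $\mathbb R^d$ with possibly unbounded score, using Gaussian kernels and one normalised linear kernel. The test may be calibrated by a parametric or a wild bootstrap. We also show that aggregation is necessary: any one of these Gaussian kernels loses a power of $N$, even if its bandwidth is chosen with knowledge of $s$.

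## 1 Introduction

The Kernel Stein Discrepancy (Chwialkowski et al., 2016; Liu et al., 2016) tests the fit of a model using only its score function. Its power depends strongly on the kernel bandwidth. Schrab et al. (2022a) addressed this with KSDAgg, which runs tests at many bandwidths and corrects their levels.

Their Theorem 3.5 gives squared $L^2$ separation rates for compactly supported models. The rate is $N^{-4s/(4s+d)}$ for a single test with oracle bandwidth, and $(\ln\ln N/N)^{4s/(4s+d)}$ for KSDAgg. Both statements require that the difference of densities has only a small share of its energy at low frequencies. They also assume a comparison between the integral operators of the Stein and Gaussian kernels, a bounded data density and a finite Fisher divergence. The authors ask whether the rates hold over unrestricted Sobolev balls under weaker assumptions. We show that the answer is negative for the single test and positive for the aggregated test.

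**Related work.** Tests based on the Maximum Mean Discrepancy are minimax over Sobolev balls (Li and Yuan, 2024; Schrab et al., 2023; Hagrass and Sriperumbudur, 2026), but they need samples from the model or integrals against it. The factor $\sqrt{\ln\ln N}$ is the classical cost of adaptation for a fully known null (Spokoiny, 1996; Ingster, 2000; Fromont and Laurent, 2006).

For the KSD, Schrab et al. (2022b) give a power condition but no Sobolev rate. Schrab (2025) measures separation through the difference of scores. Hagrass et al. (2026) prove minimax optimality of a spectrally regularised KSD test with sample splitting, under $\chi^2$ separation, over classes defined by the Stein kernel's own integral operator. They also show that the unregularised test with a fixed kernel is suboptimal over those classes. To our knowledge, no KSD test was known to attain the optimal rate for $\|p-q\|_2$ over unrestricted Sobolev balls.

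**Contributions.** Our main result, Theorem 3.4, gives the rate $(\sqrt{\ln\ln N}/N)^{4s/(4s+d)}$ for KSDAgg over unrestricted balls, and Proposition 3.5 shows that it is optimal. Its proof rests on an inequality that bounds the $L^2$ distance by Stein discrepancies at dyadic bandwidths (Theorem 3.3). We also prove that single bandwidths are polynomially suboptimal (Theorem 3.1), and that the wild bootstrap stays valid as the collection grows with $N$ (Proposition 3.2).

## 2 Notation

We observe i.i.d. samples $X=(X_i)_{i=1}^N$, $N\ge16$, from a density $q$, and test $q=p$. The model $p$ is positive and $C^1$ on an open set $\Omega\subseteq\mathbb R^d$ and zero elsewhere. Write

$$b=\nabla\log p,\qquad \psi=q-p,\qquad r(x)=\operatorname{dist}(x,\Omega^c),\qquad \langle x\rangle=(1+|x|^2)^{1/2},$$

with $r=\infty$ if $\Omega=\mathbb R^d$. All results assume one of the following two conditions.

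- **(C) Compact support.** The set $\Omega$ is bounded and connected, and $p$ and $b$ are bounded on it. The interior cone condition holds: there are $c_0,t_0>0$ such that every $x\in\Omega$ has a unit vector $e$ with $r(x+te)\ge c_0t$ for $0\le t\le t_0$.
- **(U) Unbounded support.** We have $\Omega=\mathbb R^d$. For some $A\ge1$ and $\theta\in(0,2]$, the score is $A$-Lipschitz, $|b(x)|\le A\langle x\rangle^{\theta-1}$, and $x\cdot b(x)\le A-|x|^\theta/A$.

Condition (C) covers smooth positive densities truncated to a bounded Lipschitz domain. Condition (U) covers Gaussians, finite Gaussian mixtures with a common covariance, Gaussian–Bernoulli Restricted Boltzmann Machines and the logistic distribution.

The Stein kernel of a kernel $k$ is

$$h(x,y)=b(x)\cdot b(y)\,k(x,y)+b(y)\cdot\nabla_xk(x,y)+b(x)\cdot\nabla_yk(x,y)+\nabla_x\cdot\nabla_yk(x,y),$$

and $\mathrm{KSD}^2(q)=\mathbb E_{q,q}[h]$. For $s,R>0$, the Sobolev ball is

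$$\mathcal S_d^s(R)=\Big\{f\in L^1\cap L^2:\int|\xi|^{2s}|\widehat f(\xi)|^2\,d\xi\le(2\pi)^dR^2\Big\}.$$

Let $\mathcal Q(s,R)$ be the set of all densities $q$ that vanish outside $\Omega$ and satisfy $q-p\in\mathcal S_d^s(R)$. Finally, put

$$\rho_N(s)=\Big(\frac{\sqrt{\ln\ln N}}{N}\Big)^{2s/(4s+d)}.$$

## 3 Construction of tests and bounds

### 3.1 Kernels

Let $g_\lambda(z)=(\pi\lambda^2)^{-d/2}e^{-|z|^2/\lambda^2}$. For $\lambda\in(0,1]$, set

$$k_\lambda(x,y)=a_\lambda(x)a_\lambda(y)g_\lambda(x-y),\qquad a_\lambda=\min(\lambda,r).\tag{1}$$

Under (U), we replace the one kernel with index $\lambda=1$ by

$$k_1(x,y)=u(x)\cdot u(y),\qquad u(x)=x\langle x\rangle^{-\theta}.\tag{2}$$

We write $h_\lambda$ and $\mathrm{KSD}_\lambda$ for the corresponding Stein kernel and discrepancy. Since $a_\lambda$ is Lipschitz, $h_\lambda$ is defined almost everywhere.

Away from the boundary, (1) is the scaled Gaussian kernel of Schrab et al. (2022a), up to a constant factor. Each of the two changes removes an obstruction.

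Under (C), the unweighted kernel does not satisfy Stein's identity. For the uniform model on $(0,1)$ it gives $\mathbb E_{p,p}[h]=2k(0,0)-2k(0,1)>0$. Weights that vanish at the boundary are a known remedy (Xu, 2022; Liu et al., 2022).

Under (U), Gaussian kernels miss mass that escapes to infinity (Gorham and Mackey, 2017). Take $p$ logistic and $q_t=(1-\varepsilon)p+\varepsilon t^{-1}p(\cdot/t)$. As $t\to\infty$, we have $\|q_t-p\|_2\to\varepsilon\|p\|_2$, while $\sup_{\lambda<1}\mathrm{KSD}_\lambda(q_t)\to0$ by (3) below. The use of a normalised linear kernel to detect such mass follows Kanagawa et al. (2022).

### 3.2 Single test

For i.i.d. Rademacher signs $\epsilon_i$, define

$$U_\lambda(X)=\frac1{N(N-1)}\sum_{i\ne j}h_\lambda(X_i,X_j),\qquad U_\lambda^\epsilon(X)=\frac1{N(N-1)}\sum_{i\ne j}\epsilon_i\epsilon_jh_\lambda(X_i,X_j).$$

A *parametric* bootstrap replicate is $U_\lambda(Y)$, with $Y$ a fresh sample of size $N$ from $p$. A *wild* replicate is $U_\lambda^\epsilon(X)$ with fresh signs. Given replicates $U_\lambda^1,\dots,U_\lambda^{B_1}$, let

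$$\widehat\pi_\lambda(t)=\frac{1+\#\{j:U_\lambda^j\ge t\}}{B_1+1}.$$

For $\alpha\in(0,1)$, the single test is $\Delta_\alpha^\lambda=\mathbf 1\{\widehat\pi_\lambda(U_\lambda(X))\le\alpha\}$.

**Theorem 3.1.** *Fix $s,R,\varepsilon>0$, and use either bootstrap with $B_1\to\infty$. Let $\lambda_N\in(0,1/2]$ either be constant, or satisfy $\lambda_N\to0$ and $N^2\lambda_N^d\to\infty$. For large $N$ there are $q_N\in\mathcal Q(s,R)$ such that*

$$\|q_N-p\|_2^2=N^{-4s/(4s+d+4)-\varepsilon}\qquad\text{and}\qquad\mathbb P_{q_N}(\Delta_\alpha^{\lambda_N}=1)\to\alpha.$$

The proof is in Appendix C.1. The theorem covers the oracle bandwidth $N^{-2/(4s+d)}$, so the single-test rate of Schrab et al. (2022a) does not extend to unrestricted balls. The reason is that the leading part of $h_\lambda$ has Fourier multiplier $\lambda^2|\xi|^2e^{-\lambda^2|\xi|^2/4}$, which suppresses low frequencies as well as high ones.

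### 3.3 Aggregated test

Take

$$\Lambda=\{2^{-\ell}:0\le\ell\le L\},\qquad L=\Big\lceil\frac2d\log_2\frac N{\ln\ln N}\Big\rceil,\qquad w_{2^{-\ell}}=\frac6{\pi^2(\ell+1)^2}.$$

Draw $B_2$ further replicates $U_\lambda^{B_1+1},\dots,U_\lambda^{B_1+B_2}$. Each replicate uses the same sample or signs for all $\lambda$. Put

$$M=\min_{\lambda\in\Lambda}\frac{\widehat\pi_\lambda(U_\lambda(X))}{w_\lambda},\qquad M^j=\min_{\lambda\in\Lambda}\frac{\widehat\pi_\lambda(U_\lambda^{B_1+j})}{w_\lambda},$$

$$\Delta_\alpha^\Lambda=\mathbf 1\Big\{\frac{1+\#\{j:M^j\le M\}}{B_2+1}\le\alpha\Big\}.$$

This is KSDAgg written with p-values (compare Shah and Bühlmann, 2018). It runs the single tests at levels proportional to $w_\lambda$ and calibrates the common factor on the second batch. In this form the observed statistic is counted in the calibration, and no bisection is needed.

**Proposition 3.2.** *With the parametric bootstrap, $\mathbb P_p(\Delta_\alpha^\Lambda=1)\le\alpha$ for every $N$. With the wild bootstrap and $B_1,B_2\to\infty$, we have $\limsup_N\mathbb P_p(\Delta_\alpha^\Lambda=1)\le\alpha$.*

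The proof is in Appendix C.2. Bootstrap results for fixed kernels do not suffice here, since $\Lambda$ grows with $N$.

### 3.4 Combining bandwidths

Each bandwidth responds mainly to one band of frequencies. Together, the bandwidths control the whole $L^2$ distance.

**Theorem 3.3.** *For $s,R>0$ there is $C=C(p,s,R)$ such that, for all integers $n\ge1$ and all $q\in\mathcal Q(s,R)$ with $\mathbb E_q|b|<\infty$,*

$$\|q-p\|_2^2\le C\max_{0\le\ell\le n}2^{(n-\ell)d/4}\,\mathrm{KSD}_{2^{-\ell}}^2(q)+C\,2^{-2ns}.$$

The proof is in Appendix C.3. The null standard deviation of $U_\lambda$ is of order $\lambda^{-d/2}/N$. Passing from bandwidth $2^{-n}$ to $2^{-\ell}$ therefore reduces the noise by $2^{(n-\ell)d/2}$, which outweighs the factor in the inequality.

### 3.5 Uniform separation rates over unrestricted Sobolev balls

**Theorem 3.4.** *Assume (C) or (U), and let $\alpha,\beta\in(0,1)$. Use either bootstrap, with $B_1\ge8/(\alpha\beta\min_\lambda w_\lambda)$ and $B_2\ge2/\alpha$. For all $s,R>0$ there is $C_*=C_*(p,s,R,\alpha,\beta)$ such that, for every $N\ge16$ and every $q\in\mathcal Q(s,R)$,*

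$$\|q-p\|_2^2\ge C_*^2\Big(\frac{\sqrt{\ln\ln N}}N\Big)^{4s/(4s+d)}\quad\Longrightarrow\quad\mathbb P_q(\Delta_\alpha^\Lambda=0)\le\beta.$$

The proof is in Appendix C.4. The test depends on neither $s$ nor $R$. The density $q$ may be unbounded, and under (U) the statistics may have infinite mean. We handle the latter by showing that $h_\lambda$ dominates a bounded kernel pointwise, up to a negligible error. This truncation is used only in the analysis.

The rate, including its iterated logarithm, is optimal for every model we consider.

**Proposition 3.5.** *Let $0<s_1<s_2$ and $R>0$. There is $c_*>0$ such that every sequence of tests with $\limsup_N\mathbb P_p(\Delta_N=1)\le\alpha$ satisfies*

$$\limsup_N\ \inf\big\{\mathbb P_q(\Delta_N=1):s\in[s_1,s_2],\ q\in\mathcal Q(s,R),\ \|q-p\|_2\ge c_*\rho_N(s)\big\}\le\alpha.$$

This is the lower bound of Ingster (2000) for a non-uniform null. Appendix C.5 gives a proof for completeness.

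## 4 Implementation and limitations

The test costs $O((B_1+B_2)N^2\ln N)$ operations, and $B_1$ of order $\ln^2N$ suffices. With the wild bootstrap it needs only the score at the data points, together with $r$ or $\theta$. Our results are theoretical, and we report no experiments.

The level of the wild bootstrap is asymptotic. The constant $C_*$ depends on $p$ and is not explicit. Some such dependence is expected, since score-based methods are insensitive to the weights of well-separated modes (Wenliang and Kanagawa, 2020). We do not treat models with polynomial tails or singular scores, nor supports that violate the cone condition.

# Supplementary material

Constants $c,C>0$ may change from line to line. They never depend on $N$, $q$, $\lambda$, or the parameters $n$ and $T$ introduced below. We fix a closed cube $\mathcal C\subset\Omega$, on which $p$ is bounded below and $b$ is bounded. The centred ball of radius $t$ is $\mathbb B(t)$. Sums and maxima over $\lambda$ run over dyadic values.

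## A Background results

**(F1) Hoeffding's variance formula** shows that a U-statistic with symmetric kernel $f$ has variance at most

$$\frac4N\,\mathbb E\big[\mathbb E[f(X_1,X_2)\mid X_1]^2\big]+\frac2{N(N-1)}\,\mathbb Ef^2.$$

If $f(x,y)=\langle\Phi(x),\Phi(y)\rangle$, the first expectation is at most $(\mathbb Ef^2)^{1/2}\|\mathbb E\Phi\|^2$. This holds because $(\mathbb Ef^2)^{1/2}$ is the Hilbert–Schmidt norm of $\mathbb E[\Phi\otimes\Phi]$.

**(F2)** (Heyde and Brown, 1970; Haeusler, 1988.) For martingale differences $\xi_j$, the Kolmogorov distance between the law of $\sum_j\xi_j$ and $\mathcal N(0,1)$ is at most an absolute constant times

$$\Big(\sum_j\mathbb E\xi_j^4+\mathbb E\Big(\sum_j\mathbb E[\xi_j^2\mid\mathcal F_{j-1}]-1\Big)^2\Big)^{1/5}.$$

**(F3)** (Dehling and Mikosch, 1994.) For a fixed symmetric, degenerate, square-integrable kernel, $NU$ converges in law to its double Wiener–Itô integral. The conditional law of $NU^\epsilon$ given the data converges weakly in probability to the same limit. This limit is continuous if the kernel is nonzero. By the Cramér–Wold device, both convergences hold jointly for finitely many kernels.

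## B Properties of the Stein kernels

### B.1 Representation and moments

Under (U), integrating the radial derivative of $\log p$ gives $p(x)\le Ce^{-c|x|^\theta}$. Hence, in both settings, $(1+|b|)^jp$ is bounded and integrable for every $j$.

Let $\phi_\lambda=g_{\lambda/\sqrt2}$, so that $\phi_\lambda*\phi_\lambda=g_\lambda$. For the kernels (1), we have $h_\lambda(x,y)=\langle\Phi_\lambda(x),\Phi_\lambda(y)\rangle$ in $L^2(\mathbb R^d;\mathbb R^d)$, where

$$\Phi_\lambda(x)=p(x)^{-1}\nabla_x\big[p(x)a_\lambda(x)\phi_\lambda(\cdot-x)\big].$$

Integration by parts gives $\mathbb E_p\Phi_\lambda=0$. Under (C), this uses that $pa_\lambda$ is Lipschitz on $\mathbb R^d$ with compact support. Thus $\mathrm{KSD}_\lambda(q)=\|G_\lambda q\|_2=\|G_\lambda\psi\|_2$, where

$$G_\lambda f=\nabla\phi_\lambda*(a_\lambda f)-\phi_\lambda*\big((\nabla a_\lambda+a_\lambda b)f\big).\tag{3}$$

For the kernel (2), the feature map is the matrix $\Phi_1=(\partial_ju_i+b_ju_i)_{ij}$. It is bounded and has mean zero under $p$.

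For the kernels (1), the bounds $a_\lambda\le\lambda$, $|\nabla a_\lambda|\le1$ and $g_\lambda+\lambda|\nabla g_\lambda|+\lambda^2|\nabla^2g_\lambda|\le Cg_{2\lambda}$ give

$$|h_\lambda(x,y)|\le m(x)m(y)g_{2\lambda}(x-y),\qquad m=C(1+\lambda|b|).\tag{4}$$

By Young's inequality, for $f_1,f_2\ge0$,

$$\iint h_\lambda(x,y)^2f_1(x)f_2(y)\,dx\,dy\le C\lambda^{-d}\|m^2f_1\|_2\|m^2f_2\|_2.\tag{5}$$

When $r(x),r(y)>\lambda$, put $P=\lambda b(x)$, $Q=\lambda b(y)$ and $z=(x-y)/\lambda$. Then

$$h_\lambda(x,y)=g_\lambda(x-y)\big[P\cdot Q+2(P-Q)\cdot z+2d-4|z|^2\big].\tag{6}$$

Let $\sigma_\lambda^2=\mathbb E_{p,p}[h_\lambda^2]$. It is positive for every $\lambda$, since $\Phi_\lambda$ is not almost everywhere zero. For small $\lambda$, (6) is at least $c\lambda^{-d}$ when $x,y\in\mathcal C$ and $|z|\le1/2$. Together with (5), this gives $\lambda_0\in(0,1/2]$ such that

$$c\lambda^{-d}\le\sigma_\lambda^2\le C\lambda^{-d}\qquad(\lambda\le\lambda_0).\tag{7}$$

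We will use i.i.d. maximally coupled pairs $X_i\sim q$, $Y_i\sim p$. On $\{X_i\ne Y_i\}$, the two variables have sub-densities $\psi_+$ and $\psi_-$. So, for symmetric $f$,

$$\mathbb E\big(f(X_1,X_2)-f(Y_1,Y_2)\big)^2\le4\iint f(x,y)^2\,|\psi(x)|\,(p+q)(y)\,dx\,dy.\tag{8}$$

### B.2 Normal approximation under the null

Put $v_\lambda^2=\sigma_\lambda^2/\binom N2$ and $\eta_\lambda=\lambda^d+N^{-1}+N^{-2}\lambda^{-d}$.

**Lemma B.1.** *Let $\lambda\le\lambda_0$ and let $Y$ be a sample from $p$. Let $\mathsf K_\lambda$ be the Kolmogorov distance from the law of $U_\lambda(Y)/v_\lambda$ to $\mathcal N(0,1)$. Let $\widehat{\mathsf K}_\lambda$ be the same distance for the conditional law of $U_\lambda^\epsilon(Y)/v_\lambda$ given $Y$. Then $\mathsf K_\lambda+\mathbb E\widehat{\mathsf K}_\lambda\le C\eta_\lambda^{1/5}$.*

*Proof.* We follow the martingale calculation of Hall (1984). Let $\Gamma(x,y)=\mathbb E[h_\lambda(x,Y_1)h_\lambda(y,Y_1)]$, and let subscripts $ij$ denote evaluation at $(Y_i,Y_j)$. By (4), $|\Gamma(x,y)|\le Cm(x)m(y)(g_{2\lambda}*g_{2\lambda})(x-y)$. Hence

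$$\mathbb E\Gamma_{12}^2\le C\lambda^{-d},\qquad\mathbb E\Gamma_{11}^2\le C\lambda^{-2d},\qquad\mathbb Eh_{12}^4\le C\lambda^{-3d}.$$

Let $\Sigma^2=\binom N2\sigma_\lambda^2$. The martingale differences $\xi_j=\Sigma^{-1}\sum_{i<j}h_{ij}$ sum to $U_\lambda/v_\lambda$. By degeneracy,

$$\Sigma^4\sum_j\mathbb E\xi_j^4\le N^2\mathbb Eh_{12}^4+N^3\mathbb E\Gamma_{11}^2,$$

$$\Sigma^2\sum_j\mathbb E[\xi_j^2\mid\mathcal F_{j-1}]=\sum_i(N-i)\Gamma_{ii}+2\sum_{i<i'}(N-i')\Gamma_{ii'}.$$

The last expression has mean $\Sigma^2$ and variance at most $C(N^3\mathbb E\Gamma_{11}^2+N^4\mathbb E\Gamma_{12}^2)$. By (7), both terms in (F2) are at most $C\eta_\lambda$. This bounds $\mathsf K_\lambda$.

The same estimates hold for the kernel $\epsilon_i\epsilon_jh_{ij}$, with the filtration of the pairs $(Y_i,\epsilon_i)$. By orthogonality,

$$\mathbb E\Big(\sum_j\big(\xi_j^2-\mathbb E[\xi_j^2\mid\mathcal F_{j-1}]\big)\Big)^2\le\sum_j\mathbb E\xi_j^4,$$

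so $\mathbb E(\sum_j\xi_j^2-1)^2\le C\eta_\lambda$. Given $Y$, these $\xi_j$ are martingale differences in the signs, and $\xi_j^2$ is predictable. Apply (F2) conditionally on $Y$, and then Jensen's inequality. ∎

### B.3 A bounded minorant

Fix an integer $n\ge1$ and $T\ge n^2$. We write $\zeta_n$ for any bound of the form $Ce^{-cn^2}$. Such a bound absorbs factors $2^{Cn}$.

Under (U), for $2^{-n}\le\lambda\le1/2$, let $\widetilde b$ be the projection of $b$ onto $\mathbb B(T/\lambda)$. It is $A$-Lipschitz. Define $\widetilde h_\lambda$, $\widetilde G_\lambda$ and $\widetilde U_\lambda$ by replacing $b$ with $\widetilde b$. Under (C), and for $\lambda=1$, the tilde changes nothing.

In every case $\widetilde h_\lambda$ is a bounded inner product of features. So $\kappa_\lambda=(\mathbb E_{q,q}\widetilde h_\lambda)^{1/2}$ is defined for every $q$. For the kernels (1), we have $\kappa_\lambda=\|\widetilde G_\lambda q\|_2$, and (4) and (5) hold for $\widetilde h_\lambda$ with a function $\widetilde m\le\min(m,CT)$.

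**Lemma B.2.** *We have $\mathbb P_p(\widetilde b\ne b)+\|(b-\widetilde b)p\|_2\le\zeta_n$, and $h_\lambda\ge\widetilde h_\lambda-\zeta_n$ pointwise.*

*Proof.* Only the case (U) with $\lambda\le1/2$ needs proof. If $\widetilde b(x)\ne b(x)$, then $A\langle x\rangle^\theta\ge|b(x)|>n^2$. The first claim follows from the tail bound on $p$.

For the second claim, use (6), where $|P-Q|\le A|z|$. Let $\widetilde P,\widetilde Q$ be the projections of $P,Q$ onto $\mathbb B(T)$, and put $P'=P-\widetilde P$, $Q'=Q-\widetilde Q$. Then

$$h_\lambda-\widetilde h_\lambda=g_\lambda(x-y)\big[P'\cdot Q+\widetilde P\cdot Q'+2(P'-Q')\cdot z\big].$$

Suppose $|z|\le T/(8A)$. If $|P|,|Q|\le T$, the bracket vanishes. Otherwise $|P|,|Q|\ge7T/8$, and the angle between $P$ and $Q$ has cosine at least $1/2$. The bracket is then at least $(7T/16-T/4)(|P'|+|Q'|)\ge0$.

Suppose $|z|>T/(8A)$. Since $P\cdot Q\ge-|P-Q|^2/4$, the bracket in (6) is at least $-C|z|^2$. Its truncated version is at most $T^2+2A|z|^2+2d\le C|z|^2$. Hence $h_\lambda-\widetilde h_\lambda\ge-C2^{nd}|z|^2e^{-|z|^2}\ge-\zeta_n$. ∎

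## C Proofs

### C.1 Proof of Theorem 3.1

Write $\lambda=\lambda_N$, $\lambda_*=N^{-2/(4s+d+4)}$ and $\delta^2=\lambda_*^{2s}N^{-\varepsilon}$. For large $N$, we construct $\psi\in C_c^\infty(\mathcal C)\cap\mathcal S_d^s(R)$ with

$$\int\psi=0,\qquad\|\psi\|_2=\delta,\qquad\|\psi\|_\infty\le C\delta,\qquad N\lambda^{d/2}\|G_\lambda\psi\|_2^2\to0.\tag{9}$$

For such smooth $\psi$, (3) reads $G_\lambda\psi=\phi_\lambda*\big(a_\lambda(\nabla\psi-b\psi)\big)$.

**Case $\lambda\le\lambda_*$.** Take $\psi=\delta\varphi$, with $\varphi\in C_c^\infty(\mathcal C)$ fixed, of integral zero and unit norm. Then $\|G_\lambda\psi\|_2\le C\lambda\delta$. The last quantity in (9) is at most $CN\lambda_*^{2+d/2}\delta^2=CN^{-\varepsilon}$.

**Case $\lambda>\lambda_*$.** Divide $\mathcal C$ into $J^d$ equal cubes, with $J=\lceil\lambda_*^{-1}N^{\varepsilon/(4s)}\rceil$, and fix an integer $k$. In cube $i$ choose $\varphi_i$ of unit norm and integral zero, such that $F_i=a_\lambda(\nabla\varphi_i-b\varphi_i)$ is orthogonal to all polynomials of degree less than $k$.

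The number of these linear constraints depends only on $d$ and $k$. We can therefore take each $\varphi_i$ to be a translated and rescaled element of one finite-dimensional subspace of $C_c^\infty((0,1)^d)$. Its derivatives of order $j$ are then bounded by $C_jJ^{d/2+j}$.

Set $\psi=\delta J^{-d/2}\sum_i\varphi_i$. By interpolation between integer orders, its Sobolev seminorm is at most $C\delta J^s\to0$. Taylor expansion of the $L^2$-valued map $x\mapsto\phi_\lambda(\cdot-x)$ gives

$$\|\phi_\lambda*F_i\|_2\le C\lambda^{-d/2}(\lambda J)^{-k}\|F_i\|_1,\qquad\|F_i\|_1\le C\lambda J^{1-d/2}.$$

Thus $\|G_\lambda\psi\|_2\le C\lambda^{-d/2}(\lambda J)^{1-k}$. Since $\lambda J\ge N^{\varepsilon/(4s)}$ and $\lambda>\lambda_*$, a large enough $k$ gives (9).

**Power.** For large $N$, $q_N=p+\psi$ is a density with $|\psi|\le C\delta p$. By (7) and (9), $\kappa=\mathrm{KSD}_\lambda(q_N)$ satisfies $N\kappa^2=o(\sigma_\lambda)$. Couple $X$ and $Y$ as in (8). By (F1),

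$$\mathbb E\big(U_\lambda(X)-U_\lambda(Y)\big)^2\le\kappa^4+\frac{C\sigma_\lambda\kappa^2}N+\frac{C\delta\sigma_\lambda^2}{N^2}=o(v_\lambda^2).$$

Likewise $\mathbb E(U_\lambda^\epsilon(X)-U_\lambda^\epsilon(Y))^2\le C\delta v_\lambda^2$. Apply (F3) if $\lambda$ is constant, and Lemma B.1 otherwise. After division by $v_\lambda$, the statistic and the conditional law of either bootstrap replicate have the same continuous limit. Since $B_1\to\infty$, the p-value is asymptotically uniform. ∎

### C.2 Proof of Proposition 3.2

For the parametric bootstrap, $M,M^1,\dots,M^{B_2}$ are i.i.d. under the null, given the first batch. This proves the first claim.

For the wild bootstrap, fix a large $\ell_0$ and let $\Lambda_0=\{2^{-\ell}:0\le\ell\le\ell_0\}$. Define $M_0$, $M_0^j$ and $\Delta_\alpha^{\Lambda_0}$ by restricting the minima to $\Lambda_0$.

By (F3), $(NU_\lambda)_{\lambda\in\Lambda_0}$ and its bootstrap version have a common limit $(W_\lambda)$, with continuous marginal survival functions $\bar F_\lambda$. Each $\widehat\pi_\lambda(\cdot/N)$ converges uniformly in probability to $\bar F_\lambda$. So $M_0$ converges in law to $\min_\lambda\bar F_\lambda(W_\lambda)/w_\lambda$, and the empirical law of the $M_0^j$ converges in probability to the same limit. This limit has no atoms, being a minimum of finitely many uniform variables. Hence $\mathbb P_p(\Delta_\alpha^{\Lambda_0}=1)\to\alpha$.

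We always have $M_0\le\pi^2/6<2$ and $M^j\le M_0^j$. If $\widehat\pi_\lambda(U_\lambda)>2w_\lambda$ for all $\lambda\notin\Lambda_0$, then $M=M_0$, and so $\Delta_\alpha^\Lambda\le\Delta_\alpha^{\Lambda_0}$. Therefore

$$\mathbb P_p(\Delta_\alpha^\Lambda=1)\le\alpha+o(1)+\sum_{\lambda\in\Lambda\setminus\Lambda_0}\mathbb P_p\big(\widehat\pi_\lambda(U_\lambda)\le2w_\lambda\big).\tag{10}$$

Let $\pi_\lambda^*=\mathbb P(U_\lambda^\epsilon\ge U_\lambda\mid X)$. It is at least the standard normal tail at $U_\lambda/v_\lambda$, minus $\widehat{\mathsf K}_\lambda$. Markov's inequality for $\widehat{\mathsf K}_\lambda$ and Lemma B.1 give

$$\mathbb P_p(\pi_\lambda^*\le t)\le t+\mathsf K_\lambda+2(\mathbb E\widehat{\mathsf K}_\lambda)^{1/2}\le t+C\eta_\lambda^{1/10}.$$

Given $X$, the count in $\widehat\pi_\lambda(U_\lambda)$ is binomial, so $\mathbb E[1/\widehat\pi_\lambda(U_\lambda)\mid X]\le1/\pi_\lambda^*$. For $t<1$, it follows that

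$$\mathbb P_p(\widehat\pi_\lambda(U_\lambda)\le t)\le\mathbb E\min(1,t/\pi_\lambda^*)\le\int_0^1\mathbb P_p(\pi_\lambda^*\le t/y)\,dy\le t\ln(e/t)+C\eta_\lambda^{1/10}.$$

Since $N^22^{-Ld}\ge c(\ln\ln N)^2$, the sum in (10) is at most

$$C\Big(\sum_{\ell>\ell_0}\frac{\ln\ell}{\ell^2}+2^{-\ell_0d/10}+LN^{-1/10}+(\ln\ln N)^{-1/5}\Big).$$

Let $N\to\infty$, and then $\ell_0\to\infty$. ∎

### C.3 Proof of Theorem 3.3

Put $\tau=2^{-n}$ and $D_n=\max_{\tau\le\lambda\le1}(\lambda/\tau)^{d/8}\kappa_\lambda$. We prove that, for every $q\in\mathcal Q(s,R)$ and every $T\ge n^2$,

$$\|\psi\|_2\le C(D_n+\tau^s).\tag{11}$$

If $\mathbb E_q|b|<\infty$, letting $T\to\infty$ gives the theorem. The argument is a dyadic version of the classical Nečas inequality, which bounds a function by a negative norm of its gradient.

Since $|\widehat\psi|\le2$, splitting frequencies at $|\xi|=1$ gives

$$\|\psi\|_2\le C\qquad\text{on }\mathcal Q(s,R).\tag{12}$$

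We may therefore assume that $n$ is large. Note also that $\sum_{\tau\le\lambda\le1}\kappa_\lambda\le CD_n$.

**Step 1: a shifted dyadic decomposition.** Let $\psi_\lambda=\phi_\lambda*\psi$. For $K\ge0$ and a unit vector $e$, let $\Psi_\lambda(x)=\psi_\lambda(x+K\lambda e)$. For any $\varepsilon>0$, the Fourier multiplier of $\psi\mapsto\psi-\Psi_\tau$ has modulus at most

$$\min\{2,(K+1)\tau|\xi|\}\le\varepsilon+C_{\varepsilon,K}(\tau|\xi|)^s.$$

Hence

$$\|\psi-\Psi_\tau\|_2\le\varepsilon\|\psi\|_2+C_{\varepsilon,K}\tau^s.\tag{13}$$

Let $Z$ have density $\phi_{\sqrt3}(z)\propto e^{-2|z|^2/3}$, and put $x_t=x+(1+t)K\lambda e$. Since $\phi_{2\lambda}=\phi_{\sqrt3\lambda}*\phi_\lambda$,

$$\Psi_{2\lambda}(x)-\Psi_\lambda(x)=\int_0^1\mathbb E\big[(Ke+Z)\cdot\lambda\nabla\psi_\lambda(x_t+t\lambda Z)\big]\,dt.\tag{14}$$

Steps 2 and 3 show that, for a fixed small dyadic $\mu$ depending only on $p$,

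$$\|\psi\|_2\le C\big(D_n+\|\psi_\mu\|_2+\tau^s\big).\tag{15}$$

Steps 4 and 5 then bound $\|\psi_\mu\|_2$.

**Step 2: high frequencies under (U).** We have $\widetilde G_\lambda p=\lambda\phi_\lambda*((b-\widetilde b)p)$. Since $\widetilde b$ is $A$-Lipschitz, we also have $\|\phi_\lambda*(\widetilde b\psi)-\widetilde b\psi_\lambda\|_2\le C\lambda\|\psi\|_2$. By (3) and Lemma B.2, for $\tau\le\lambda\le1/2$,

$$\|\nabla\psi_\lambda-\widetilde b\psi_\lambda\|_2\le\kappa_\lambda/\lambda+C\lambda\|\psi\|_2+\zeta_n.\tag{16}$$

For $f\in H^1(\mathbb R^d)$, integration by parts gives

$$\|\nabla f-\widetilde bf\|_2^2=\|\nabla f\|_2^2+\int(|\widetilde b|^2+\operatorname{div}\widetilde b)f^2\ge\|\nabla f\|_2^2-dA\|f\|_2^2.$$

Combining these with (14) for $K=0$ yields

$$\|\psi_{2\lambda}-\psi_\lambda\|_2\le C\lambda\|\nabla\psi_\lambda\|_2\le C\kappa_\lambda+C\lambda\|\psi\|_2+\zeta_n.$$

Sum over $\tau\le\lambda<\mu$ and use (13). For small $\mu$ and $\varepsilon$, the multiples of $\|\psi\|_2$ can be absorbed on the left. This gives (15).

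**Step 3: high frequencies under (C).** Take a fine finite net of unit vectors $e_j$. The cone condition and the inequality $r(x)\le r(x+te_j)+t$ give a finite measurable partition $(\Omega_j)$ of $\Omega$ and $c_1\in(0,1]$ such that

$$r(x+te_j)\ge c_1(t+r(x))\qquad(x\in\Omega_j,\ 0\le t\le t_0).\tag{17}$$

Take $K\ge2/c_1$ and $\mu\le t_0/(2K+\sqrt d)$. In this step, $c$ and $C$ do not depend on $K$ or $\mu$. By (3),

$$\lambda\nabla\psi_\lambda=G_\lambda\psi+\phi_\lambda*(a_\lambda b\psi)+E_\lambda,\qquad E_\lambda=\nabla\phi_\lambda*((\lambda-a_\lambda)\psi)+\phi_\lambda*(\psi\nabla a_\lambda).$$

Insert this in (14), with $e=e_j$ and $x\in\Omega_j$. The first two terms contribute at most $CK(\kappa_\lambda+\lambda\|\psi\|_2)$ in $L^2$.

For the third term, $|E_\lambda|\le Cg_\lambda*(|\psi|\mathbf 1_{r\le\lambda})$. The inequality $|z+t\lambda Z|^2\ge|z|^2/8-\lambda^2|Z|^2/4$ gives

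$$\mathbb E\big[|Ke+Z|\,g_\lambda(x_t-y+t\lambda Z)\big]\le CK\lambda^{-d}e^{-|x_t-y|^2/(8\lambda^2)}.$$

If $r(y)\le\lambda$, then (17) gives $|x_t-y|\ge r(x_t)-\lambda\ge c_1(K\lambda+r(x))/2$. Also $|x-y|\le|x_t-y|+2K\lambda$. Hence

$$|x_t-y|^2\ge c\big(K^2\lambda^2+r(x)^2+r(y)^2+|x-y|^2\big).$$

The total contribution of all the $E_\lambda$ at $x$ is therefore at most $CKe^{-cK^2}\int_\Omega H(x,y)|\psi(y)|\,dy$, where

$$H(x,y)=\sum_{\lambda<\mu}\lambda^{-d}\exp\Big(-c\,\frac{r(x)^2+r(y)^2+|x-y|^2}{\lambda^2}\Big).$$

We show that $H$ defines a bounded operator on $L^2(\Omega)$. Let $I$ be a cube of side $\lambda<\mu$. By (17), every line in direction $e_j$ meets $I\cap\Omega_j\cap\{r<t\}$ in a set of diameter at most $t/c_1$. So $I\cap\Omega\cap\{r<t\}$ has volume at most $Ct\lambda^{d-1}$. It follows that $\int_{I\cap\Omega}r^{-1/2}\le C\lambda^{d-1/2}$. Summing over a grid of such cubes gives

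$$\int_\Omega H(x,y)r(y)^{-1/2}\,dy\le C\sum_\lambda\lambda^{-1/2}e^{-cr(x)^2/\lambda^2}\le Cr(x)^{-1/2}.$$

Since $H$ is symmetric, Schur's test bounds its operator norm by $C$.

Summing (14) over $\lambda$, using (13), and summing over $j$, we obtain

$$\|\psi\|_2\le CKD_n+C\|\psi_\mu\|_2+C\big(\varepsilon+K\mu+Ke^{-cK^2}\big)\|\psi\|_2+C_{\varepsilon,K}\tau^s.$$

Choose $K$ large, and then $\mu$ and $\varepsilon$ small. This gives (15).

**Step 4: low frequencies under (C).** The operator $G_{1/2}$ is bounded on $L_0^2=\{f\in L^2(\Omega):\int f=0\}$. We check that it is injective. Suppose $G_{1/2}f=0$, and write $a=a_{1/2}$. Since $\widehat\phi_{1/2}>0$, we have $\nabla(af)-(\nabla a+ab)f=0$ in $H^{-1}$. Testing against $\varphi/(ap)$, for $\varphi\in C_c^\infty(\Omega)$, gives $\int(f/p)\nabla\varphi=0$. As $\Omega$ is connected, $f/p$ is constant, and so $f=0$.

Ehrling's compactness argument now gives, for each $\varepsilon>0$,

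$$\|\phi_\mu*f\|_2\le\varepsilon\|f\|_2+C_\varepsilon\|G_{1/2}f\|_2\qquad(f\in L_0^2).$$

Indeed, otherwise there are unit vectors $f_i$ with $\|\phi_\mu*f_i\|_2>\varepsilon$ and $G_{1/2}f_i\to0$. By injectivity they converge weakly to zero. This is impossible, because $f\mapsto\phi_\mu*f$ is Hilbert–Schmidt on $L^2(\Omega)$. Taking $f=\psi$ and inserting the bound in (15) proves (11).

**Step 5: low frequencies under (U).** Let $S=n^{2/\theta}$, so that $\mathbb P_p(|X_1|>S)\le\zeta_n$. Choose a dyadic $\nu\asymp S^{-2d-2}$. For large $n$ we have $\tau\le\nu\le1/2$, and the truncation at bandwidth $\nu$ leaves $b$ unchanged on $\mathbb B(2S)$. Let $F=\psi_\nu/p$, so that $p\nabla F=\nabla\psi_\nu-b\psi_\nu$. Let $\gamma$ be the average of $F$ over $\mathbb B(1)$.

By (U), $b(z)\cdot(z-y)\le0$ whenever $|y|\le1$ and $z$ lies outside a fixed ball. Hence $p(x)\le Cp(z)$ for every $x$ and every $z$ on the segment from $y$ to $x$. We integrate $\nabla F$ along these segments and average over $y$ in polar coordinates about $x$, as in Gilbarg and Trudinger (1983, Lemma 7.16). For $x\in\mathbb B(2S)$, this gives

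$$|\psi_\nu(x)-\gamma p(x)|\le CS^d\int_{\mathbb B(2S)}\frac{p(z)|\nabla F(z)|}{|x-z|^{d-1}}\,dz.$$

By Young's inequality and (16),

$$\|\psi_\nu-\gamma p\|_{L^2(\mathbb B(2S))}\le CS^{d+1}\big(\kappa_\nu/\nu+\nu\|\psi\|_2\big)+\zeta_n.$$

Let $\chi$ be $1$-Lipschitz with $\mathbf 1_{\mathbb B(S)}\le\chi\le\mathbf 1_{\mathbb B(2S)}$. Let $f$ be bounded by $C$ and $CS$-Lipschitz on $\mathbb B(2S)$. Then $\|\chi f\|_2\le CS^{d/2}$ and $\|\chi f-\phi_\nu*(\chi f)\|_2\le C\nu S^{1+d/2}$. Consequently

$$\Big|\int\chi f\,(\psi-\gamma p)\Big|\le C\delta,\qquad\delta:=S^{2d+1}\big(\kappa_\nu/\nu+\nu\|\psi\|_2\big)+\zeta_n.\tag{18}$$

It remains to control $\gamma$ and the outside mass $\omega=\int(1-\chi)q$. Taking $f=1$ in (18) and using $\int\psi=0$ gives $|\gamma|\le C(\omega+\delta)$.

Next let $V=-\operatorname{tr}\Phi_1=-\operatorname{div}u-b\cdot u$. This function is admissible in (18). It satisfies $\mathbb E_pV=0$ and $|\mathbb E_qV|\le\sqrt d\,\kappa_1$. By (U), $V\ge1/(2A)$ outside $\mathbb B(S)$ for large $n$. Since $q\ge0$ and $|\int\chi Vp|\le\zeta_n$,

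$$\frac\omega{2A}\le\int(1-\chi)Vq=\mathbb E_qV-\int\chi Vq\le\sqrt d\,\kappa_1+C\delta+(1+|\gamma|)\zeta_n.$$

For large $n$, these two bounds give $\omega+|\gamma|\le C(\kappa_1+\delta)$.

Finally, if $\|\varphi\|_2=1$, then $f=\phi_\mu*\varphi$ is bounded by $C$ and $C$-Lipschitz, because $\mu$ is fixed. By (18), $|\int\varphi\psi_\mu|=|\int f\psi|\le C(\delta+|\gamma|+\omega)$. Hence

$$\|\psi_\mu\|_2\le C\big(\kappa_1+S^{4d+3}\kappa_\nu+\|\psi\|_2/S\big)+\zeta_n.$$

Both $S$ and $1/\nu$ grow polynomially in $n$. So $S^{4d+3}\kappa_\nu\le S^{4d+3}(\tau/\nu)^{d/8}D_n\le CD_n$. Inserting this in (15) proves (11) for large $n$. ∎

**Remark.** If $\Omega$ is a bounded Lipschitz domain, Theorems 3.3 and 3.4 also hold under the condition $\|\psi\|_{H^s(\Omega)}\le R$, which allows $p$ and $q$ to differ at the boundary. Smoothness enters only through (12), which is then immediate, and (13). The extension theorem of Stein (1970, Chapter VI) and interpolation give an extension $\bar\psi$ with $\|\bar\psi\|_2\le C\|\psi\|_2$ and $\|\bar\psi\|_{H^s}\le CR$. Apply (13) to $\bar\psi$. By (17), the extra term $(\phi_\tau*(\bar\psi\mathbf 1_{\Omega^c}))(\cdot+K\tau e_j)$ has norm at most $Ce^{-cK^2}\|\psi\|_2$ on $\Omega_j$. It is absorbed in Step 3.

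### C.4 Proof of Theorem 3.4

By (12), enlarging $C_*$ makes the statement vacuous for any bounded range of $N$. So we take $N$ large. All estimates below are uniform in $q$.

Write $\rho=\rho_N(s)$, and set $n=\lceil\log_2\rho^{-1/s}\rceil$, $\tau=2^{-n}$ and $T=n^2$. Then

$$n\le L,\qquad n\asymp\ln N,\qquad\tau^s\le\rho,\qquad N\rho^2\tau^{d/2}\asymp\sqrt{\ln\ln N}.$$

Suppose $\|\psi\|_2\ge C_*\rho$, with $C_*\ge1$ large. By (11), there is a non-random $\lambda\in\Lambda$ with $\lambda\ge\tau$ such that $\kappa=\kappa_\lambda$ satisfies $\kappa^2\ge c(\tau/\lambda)^{d/4}\|\psi\|_2^2$. Thus

$$\Theta:=N\lambda^{d/2}\kappa^2\ge c\,\frac{\|\psi\|_2^2}{\rho^2}\Big(\frac\lambda\tau\Big)^{d/4}\sqrt{\ln\ln N}.\tag{19}$$

In particular $\Theta\to\infty$, $\|\psi\|_2/\Theta\le C\rho$, and $\kappa^2\ge1/N$. The last bound gives $\zeta_n=o(\kappa^2)$.

**Step 1: the truncated statistic is large.** Let $\widetilde\sigma^2=\mathbb E_{q,q}[\widetilde h_\lambda^2]$. We have $\|\widetilde m^2q\|_2\le\|m^2p\|_2+CT^2\|\psi\|_2$, so (5) gives

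$$\widetilde\sigma\le C\lambda^{-d/2}(1+T^2\|\psi\|_2).$$

This also holds for $\lambda=1$, since $h_1$ is bounded. Hence $y:=\widetilde\sigma/(N\kappa^2)\le C/\Theta+CT^2\rho\to0$. The mean of $\widetilde U_\lambda(X)$ is $\kappa^2$. By (F1) and Chebyshev's inequality, the event $\mathcal E=\{\widetilde U_\lambda(X)\ge3\kappa^2/4\}$ satisfies

$$\mathbb P(\mathcal E^c)\le C(y+y^2)\to0.$$

**Step 2: a replicate is small.** Let $W=U_\lambda(Y)$ for the parametric bootstrap, and $W=\widetilde U_\lambda^\epsilon(X)$ for the wild bootstrap. We claim that

$$\mathbb P(W\ge\kappa^2/2)\le C(\ln N)^{-3}.\tag{20}$$

Suppose $\lambda\ge\sqrt\tau$. In both cases $\mathbb EW^2\le CT^4\lambda^{-d}/N^2$. By (19), the probability is at most $CT^4/\Theta^2\le CT^4\tau^{d/4}$, which decays as a power of $N$.

Suppose $\tau\le\lambda<\sqrt\tau$. Then $\eta_\lambda\le\tau^{d/2}+N^{-1}+N^{-2}\tau^{-d}\le CN^{-c}$. By Lemma B.1, (7) and (19), each of $U_\lambda(Y)$ and $U_\lambda^\epsilon(Y)$ is at least $\kappa^2/4$ with probability at most

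$$e^{-c\Theta^2}+CN^{-c}\le(\ln N)^{-cC_*^4}+CN^{-c}.$$

For $C_*$ large, this proves (20) for the parametric bootstrap.

For the wild bootstrap, couple $X$ and $Y$ as in (8) and use the same signs. The products $\epsilon_i\epsilon_j$, $i<j$, are orthonormal. So (5), (8) and (12) give

$$\mathbb E\big(\widetilde U_\lambda^\epsilon(X)-\widetilde U_\lambda^\epsilon(Y)\big)^2\le CT^4\lambda^{-d}\|\psi\|_2/N^2.$$

This difference is at least $\kappa^2/4$ with probability at most $CT^4\|\psi\|_2/\Theta^2\le CT^4\rho$. By Lemma B.2, $\widetilde U_\lambda^\epsilon(Y)=U_\lambda^\epsilon(Y)$ outside an event of probability at most $N\zeta_n$. This proves (20).

**Step 3: removing the truncation.** Lemma B.2 gives $U_\lambda(X)\ge\widetilde U_\lambda(X)-\zeta_n$. Since $0\le1-\epsilon_i\epsilon_j\le2$, it also gives

$$U_\lambda(X)-U_\lambda^\epsilon(X)=\frac{\sum_{i\ne j}(1-\epsilon_i\epsilon_j)h_\lambda(X_i,X_j)}{N(N-1)}\ge\widetilde U_\lambda(X)-\widetilde U_\lambda^\epsilon(X)-2\zeta_n.$$

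For either bootstrap, the observed statistic therefore exceeds the replicate on $\mathcal E\cap\{W<\kappa^2/2\}$. By (20), for each $j$,

$$\mathbb P\big(\mathcal E,\ U_\lambda^j\ge U_\lambda(X)\big)\le C(\ln N)^{-3}.\tag{21}$$

**Step 4: calibration.** Put $u_0=\alpha\beta/4$, so that $u_0w_\lambda B_1\ge2$. If $M>u_0$, then $\widehat\pi_\lambda(U_\lambda(X))>u_0w_\lambda$. In that case at least $u_0w_\lambda B_1/2$ replicates of the first batch are at least $U_\lambda(X)$. Since $w_\lambda\ge c(\ln N)^{-2}$, Markov's inequality and (21) give

$$\mathbb P(M>u_0)\le\mathbb P(\mathcal E^c)+\frac{C}{u_0\ln N}\to0.$$

Given the data, all replicates are i.i.d. A union bound then gives $\mathbb P(M^j\le u_0)\le u_0\sum_{\lambda'\in\Lambda}w_{\lambda'}\le u_0$.

Suppose $M\le u_0$ and the test does not reject. Since $B_2\ge2/\alpha$, at least $\alpha B_2/2$ of the $M^j$ are then at most $u_0$. By Markov's inequality, this has probability at most $2u_0/\alpha=\beta/2$. Hence $\mathbb P_q(\Delta_\alpha^\Lambda=0)\le\beta/2+o(1)\le\beta$ for large $N$. ∎

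### C.5 Proof of Proposition 3.5

Put $t_N=\sqrt{\ln\ln N}/N$. For an integer $j\ge1$, define $s(j)$ by $2^{-j}=t_N^{2/(4s(j)+d)}$. The set $\mathcal J=\{j:s(j)\in[s_1,s_2]\}$ has size of order $\ln N$. For $j\in\mathcal J$, the radius $\varrho_j=\rho_N(s(j))$ satisfies $\varrho_j=2^{-js(j)}$ and $\varrho_j^2=t_N2^{jd/2}$.

Divide $\mathcal C$ into $2^{jd}$ equal cubes. In each, place a rescaled unit-norm copy $\varphi_{j,i}$ of a fixed smooth bump with integral zero. For signs $\epsilon_i$, set

$$\psi=c_*\varrho_j2^{-jd/2}\sum_i\epsilon_i\varphi_{j,i}.$$

Then $\|\psi\|_2=c_*\varrho_j$ and $\|\psi\|_\infty\le Cc_*\varrho_j$. The Sobolev seminorm of order $s(j)$ is at most $Cc_*$. So $p+\psi\in\mathcal Q(s(j),R)$ for small $c_*$ and large $N$.

Choose $j\in\mathcal J$ and the signs uniformly at random, and let $\mathcal L$ be the likelihood ratio of the resulting mixture with respect to the null. With $(j',\psi')$ an independent copy,

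$$\mathbb E_p\mathcal L^2=\mathbb E\Big(1+\int\frac{\psi\psi'}p\Big)^N\le\mathbb E\exp\Big(N\int\frac{\psi\psi'}p\Big).$$

Suppose $j\le j'$ and condition on $\psi$. The integral is then a Rademacher sum with $2^{j'd}$ coefficients, each of modulus at most $Cc_*^2\varrho_j\varrho_{j'}2^{-j'd}$. Using $\cosh x\le e^{x^2/2}$ gives

$$\mathbb E_p\mathcal L^2\le\frac1{|\mathcal J|^2}\sum_{j,j'\in\mathcal J}\exp\big(Cc_*^4\,2^{-|j-j'|d/2}\ln\ln N\big).$$

Choose $c_*$ so that $Cc_*^4\le1/2$. The pairs with $|j-j'|\le\ln\ln N$ contribute $O(\ln\ln N/\sqrt{\ln N})$. Every other summand is $1+o(1)$, uniformly. Hence $\mathbb E_p\mathcal L^2\to1$, and the total variation distance between the mixture and the null tends to zero. The average power of $\Delta_N$ over the mixture is therefore at most $\alpha+o(1)$. ∎
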